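# Fastest Stabilizer Schedules and a Sharp Speed Limit for Reaching the Protein Folding Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

A chemical stabilizer shifts a protein population towards a chosen conformation. The total dose fixes the final population, while the timing decides how quickly it is approached. From simulations, Wang, Peng, Jia and Hong drew the preliminary conclusion that earlier addition is more efficient. Here we determine the asymptotically fastest way to add a given dose at a bounded rate. We treat the full nonlinear kinetics of any nondegenerate detailed-balance folding network, in vitro or in vivo, with a non-degrading stabilizer that binds one conformation.

The fastest schedule exists, is unique, is Bang-Bang, and is recognized by a sign test. No schedule reaches the steady state in finite time, and none cancels more than $\nu$ slow relaxation modes, where $\nu$ does not depend on the stabilizer. In vitro, if all proteins start in an unfolded state connected only to the target, $\nu$ counts the kinetic traps that empty more slowly than that state. For every such network the limit is attained, with exactly $\nu+1$ switches, when dosing is fast, binding is fast and tight, and the target population is nearly complete. For the in-vitro three-state model with $k_{if}^-<k_{ui}^+$, every target level works. One delayed pulse then improves the relaxation rate of early addition by a factor that can be arbitrarily large.

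## 1. Introduction

Many experiments on proteins need a sample enriched in one conformation, such as a folding intermediate. A small molecule that binds this conformation provides the enrichment. It also tends to slow equilibration, because bound proteins stop exchanging with the other conformations. The waiting time therefore matters along with the yield.

Optimal control has been applied to inhibitors of aggregation [2] and, by Wang, Peng, Jia and Hong [1], to stabilizers of two-state and three-state folders. Besides a finite-horizon control problem, the latter authors considered how best to reach the steady state. They showed that this state depends only on the total dose, and compared five schedules numerically [1, Sec. 3.2]. The *Early-stage* schedule, which gives the whole dose at the maximal rate from the start, won in all four of their cases. They concluded, provisionally, that earlier is better.

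Statistical physics suggests a way to do better still. If the slowest relaxation mode has zero amplitude, equilibration is exponentially faster. This is the strong Mpemba effect [3]. Gal and Raz showed that a preliminary control stage can produce it [4], and their mechanism is the one used here; see [5] for a review. Recent work optimizes multi-step protocols [6], barrier schedules [7] and preparation stages [8], and tunes two pulses numerically against two slow modes [9]. Counterdiabatic driving of biochemical networks is developed in [10], and pulses for monotone systems are designed from the dominant mode in [11]. To our knowledge, these works do not determine how many modes can be cancelled by a substance that can be added but never removed, or which schedule is then the best.

In this study, we answer both questions for nondegenerate detailed-balance networks with one binding conformation. Speed is measured asymptotically, by the relaxation rate first and its prefactor second. We characterize the unique fastest schedule (Theorem 1) and prove a lower bound on the distance to the steady state that holds for all schedules (Theorem 2). We then show that its exponent is attained, for suitable stabilizers and targets, in every in-vitro network whose initial unfolded state connects only to the target (Theorem 3). In particular, the conclusion of [1] is correct for the in-vitro two-state model and can fail by an unbounded factor for the three-state model.

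The proofs rest on the sign-variation theory of tridiagonal systems [13–16]. Theorem 1 is a nonlinear counterpart of the Markov–Krein principal representations in moment theory [12], which guided its formulation.

## 2. Methods

### 2.1. Kinetic models for protein folding with a stabilizer

Let $x\in\mathbb R^n$, $n\ge2$, list the concentrations of the unbound conformations. One of them, $\mathrm I$, binds the stabilizer. Write $I=x_{\mathrm I}$, $B=[\mathrm{IS}]$, $S=[\mathrm S]$ and $k^\pm=k^\pm_{is}>0$. The kinetic equations are

$$
\dot x=Qx+g-Re_{\mathrm I},\qquad \dot B=R,\qquad \dot S=u-R,\qquad R=k^+IS-k^-B, \tag{1}
$$

with $x(0)=x^0\ge0$, $x^0\neq0$, and $B(0)=S(0)=0$.

For $i\ne l$, the entry $Q_{il}\ge0$ is the rate from $l$ to $i$. The network is connected and obeys detailed balance, $Q_{il}\pi_l=Q_{li}\pi_i$, for a positive probability vector $\pi$. In vitro, the columns of $Q$ sum to zero, $g=0$, and $P=\sum_i x_i^0$ is the total protein. In vivo, nonnegative degradation rates, not all zero, are subtracted from the diagonal, and $g\ge0$ is a nonzero generation vector.

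Throughout, the network is *nondegenerate*:

$$
e_{\mathrm I},\ Qe_{\mathrm I},\ \dots,\ Q^{n-1}e_{\mathrm I}\ \text{ are linearly independent.} \tag{H}
$$

Equivalently, no eigenvector of $Q$ vanishes at $\mathrm I$. The two-state models of [1], where the folded state plays the role of $\mathrm I$, always satisfy (H). The three-state models $\mathrm U\rightleftharpoons \mathrm I\rightleftharpoons \mathrm F$ satisfy it unless $k_{if}^-=k_{ui}^++k_g^-$, where $k_g^-$ is the degradation rate of $\mathrm U$ and is zero in vitro.

Fix a dose $A^*>0$. A *schedule* is a measurable, compactly supported $u:[0,\infty)\to[0,u_{\max}]$ with $\int u=A^*$. Put $A(t)=\int_0^tu$ and $\alpha=A-A^*$. A *switch* of a Bang-Bang schedule is a jump at a positive time, including the final shut-off.

### 2.2. Steady state and relaxation modes

All schedules lead to the same steady state $(x^*,B^*,S^*)$. With $\kappa=k^-/k^+$,

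$$
B^*=\frac{A^*I^*}{I^*+\kappa},\qquad S^*=A^*-B^*.
$$

In vivo, $x^*=-Q^{-1}g$. In vitro, $x^*=I^*\pi/\pi_{\mathrm I}$ and $I^*/\pi_{\mathrm I}+B^*=P$. Choosing an in-vitro target population therefore amounts to choosing $I^*\in(0,\pi_{\mathrm I}P)$, and small $I^*$ means that nearly all proteins are bound.

Let $N=n$ in vitro and $N=n+1$ in vivo. In Appendix A we construct linear coordinates $\xi\in\mathbb R^N$ for $(x-x^*,B-B^*)$ in which the network becomes a chain:

$$
\dot\xi_1=k^+IS-k^-B,\qquad 
\dot\xi_i=a\,\delta_{i2}\,\xi_1+\sum_{l\ge2}J_{il}\xi_l\quad(i\ge2), \tag{2}
$$

$$
B=B^*+\xi_1,\qquad I=I^*+\xi_2-\xi_1,\qquad S=S^*+\alpha-\xi_1 .
$$

Here $a=-Q_{\mathrm{II}}>0$, and $J$ is symmetric and tridiagonal with positive off-diagonal entries. The eigenvalues of $-J$ are the stabilizer-free relaxation rates $\mu_1<\dots<\mu_{N-1}$.

The Jacobian $L$ of (2) at the steady state has simple eigenvalues $-\lambda_j$, which interlace with these rates:

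$$
0<\lambda_1<\mu_1<\lambda_2<\dots<\mu_{N-1}<\lambda_N. \tag{3}
$$

Let $v_j$ be the corresponding eigenvectors, with first entry 1.

### 2.3. Efficiency of a schedule

**Lemma 1.** *No schedule reaches the steady state in finite time. For each schedule there are $k\in\{0,\dots,N-1\}$ and $c\ne0$ such that*

$$
\xi(t)=e^{-\lambda_{k+1}t}\,\bigl(c\,v_{k+1}+o(1)\bigr),\qquad t\to\infty. \tag{4}
$$

We call $k$ the *order* of the schedule. It is the number of slow modes cancelled. For a schedule of order at least $k$, define

$$
c_k(u)=\lim_{t\to\infty}e^{\lambda_{k+1}t}\,(B(t)-B^*).
$$

This vanishes exactly when the order exceeds $k$.

We say that $u$ *beats* $\tilde u$ if $\lim_{t\to\infty}|\xi(t)|/|\tilde\xi(t)|<1$. By (4), this means a higher order, or the same order and a smaller $|c|$, whatever the norm. It implies that $u$ settles within every sufficiently small tolerance sooner than $\tilde u$. A schedule is *fastest* if it beats every other schedule.

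## 3. Results

### 3.1. Fastest strategy for reaching the steady state

**Theorem 1.** *Consider any model of Section 2.1, with any $k^\pm$, $A^*$ and $u_{\max}$.*

*(a) There is exactly one fastest schedule.*

*(b) A schedule $u$ is fastest if and only if it is Bang-Bang and, with $s$ its number of switches, it has order at least $s-1$ and $c_{s-1}(u)\le0$.*

*(c) Let $k^*$ be the order of the fastest schedule. For each $k\le k^*$ there is exactly one Bang-Bang schedule $u_k$ of order at least $k$ with at most $k+1$ switches. The fastest schedule is $u_{k^*}$.*

The proof is in Appendices C and D.

The theorem gives a ladder for finding the optimum. Start from $u_0$, the Early-stage schedule. If its slowest mode does not overshoot, meaning $c_0\le0$, nothing is faster. Otherwise the dose can be retimed to cancel that mode, and $u_1$ is a single delayed pulse. If the next mode overshoots in turn, $u_2$ consists of an initial pulse and a later one, and so on. The first three rungs have the shapes of the Early-stage, Mid-stage and Early-Late stage schedules of [1], with times and proportions now fixed by the kinetics.

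### 3.2. Speed limit for all strategies

Let $V^-(y)$ count the sign changes of a vector $y$ after its zeros are deleted. Define

$$
\nu=V^-\bigl(1,\dot\xi_2(0),\dots,\dot\xi_N(0)\bigr). \tag{5}
$$

The derivatives in (5) are the chain coordinates of $Qx^0+g$. Thus $\nu$ does not depend on $k^\pm$, $A^*$ or $u_{\max}$.

We call a model a *gateway model* if it is in vitro, $x^0=Pe_{\mathrm U}$, and the state $\mathrm U$ is connected only to $\mathrm I$. The remaining network may have branches and cycles. Put $r=Q_{\mathrm{IU}}$. Delete row and column $\mathrm I$ from $-Q$, and let $m$ be the number of eigenvalues of the resulting matrix that are smaller than $r$. These eigenvalues belong to the kinetic traps that return protein to $\mathrm I$ more slowly than $\mathrm U$ delivers it.

**Theorem 2.** *Every schedule has order at most $\nu$, so that*

$$
\liminf_{t\to\infty}e^{\lambda_{\nu+1}t}\,|B(t)-B^*|>0 .
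$$

*A schedule of order $\nu$ has $c_\nu<0$. If $I(0)=0$, then $\nu\le N-2$, and every relaxation rate that can be achieved is below the stabilizer-free rate $\mu_{\nu+1}$. In a gateway model, $\nu=m$.*

The proof is in Appendix B. Together with Theorem 1, it shows that the fastest schedule has at most $\nu+1$ switches.

### 3.3. Attainment of the speed limit

If $m=0$, the Early-stage schedule is fastest and attains the limit. The next theorem covers all other gateway models.

**Theorem 3.** *Fix a gateway model with $m\ge1$. For each sufficiently small $I^*>0$ there is a number $\Lambda$ with the following property. Suppose that $k^+$, $k^+/k^-$ and $u_{\max}$ all exceed $\Lambda$, and let $A^*$ be the dose that produces $I^*$. Then:*

*(a) The fastest schedule has order $m$ and exactly $m+1$ switches. Its relaxation rate is $\lambda_{m+1}>r$.*

*(b) A Bang-Bang schedule with $s\le m$ switches has relaxation rate at most $\lambda_s$. In particular, the Early-stage schedule has rate $\lambda_1<\mu_1$.*

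*For the in-vitro three-state model with $k_{if}^-<k_{ui}^+$, the same holds for every $I^*\in(0,\pi_{\mathrm I}P)$.*

The proof is in Appendix E.

For example, take the pathway $\mathrm U\rightleftharpoons\mathrm I\rightleftharpoons\mathrm F_1\rightleftharpoons\cdots\rightleftharpoons\mathrm F_{n-2}$ with $r$ large. It satisfies (H) and has $m=n-2$. Hence $n-1$ switches can be necessary for $n$ conformations, and all modes but two can be cancelled.

### 3.4. Two-state and three-state models

For the models of [1], started from the unfolded state and satisfying (H), Theorems 1 and 2 give the following.

| Model | $\nu$ | Fastest schedule |
|---|---|---|
| In-vitro two-state | $0$ | Early-stage |
| In-vitro three-state, $k_{if}^->k_{ui}^+$ | $0$ | Early-stage |
| In-vitro three-state, $k_{if}^-<k_{ui}^+$ | $1$ | Early-stage or one delayed pulse |
| In-vivo two-state | $\le1$ | Early-stage or one delayed pulse |
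| In-vivo three-state | $\le2$ | One of these, or an initial and a later pulse |

When $\nu\le1$, the test needs only one experiment. The Early-stage schedule can be beaten exactly when its bound population approaches $B^*$ from above.

In the in-vitro three-state model, the two reaction fluxes obey a symmetrizable linear system with diagonal rates $k_{ui}^++k_{ui}^-$ and $k_{if}^++k_{if}^-$. Hence $\mu_1<k_{if}^++k_{if}^-$. Under Theorem 3, the delay multiplies the relaxation rate by

$$
\frac{\lambda_2}{\lambda_1}>\frac{k_{ui}^+}{k_{if}^++k_{if}^-},
$$

which is unbounded over the folding rates. Intuitively, the delay lets the slow folded state fill to its final level before the stabilizer cuts off its supply.

### 3.5. Approximate optimal switching times

In a gateway model, every schedule of order at least $k$ satisfies

$$
\int_0^\infty e^{\mu_jt}\dot B(t)\,dt=\frac{Pr}{r-\mu_j},\qquad j=1,\dots,k. \tag{6}
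$$

To see this, take the left eigenvector $\psi$ of $Q$ for $-\mu_j$ with $\psi_{\mathrm I}=1$. Then $\psi_{\mathrm U}=r/(r-\mu_j)$, $\psi\cdot x^*=0$, and $\frac{d}{dt}(e^{\mu_jt}\psi\cdot x)=-e^{\mu_jt}\dot B$. Now integrate and use (3).

If the stabilizer binds as soon as it is added, then $\dot B\approx u$, and (6) becomes a classical moment problem. For $k=1$ it suggests starting the pulse at

$$
\tau\approx\frac1{\mu_1}\log\frac{Pr\mu_1}{(r-\mu_1)\,u_{\max}\,(e^{\mu_1A^*/u_{\max}}-1)} .
$$

This last formula is a heuristic approximation, and no proof uses it.

## 4. Discussion

### 4.1. Finite terminal time

The single-switch strategy of [1] maximizes the target population at a fixed time, net of the cost of the dose. Our results do not contradict it. An overshoot is a gain for that objective, whereas it is an error when the aim is a stationary sample. Our comparison is also asymptotic: at a fixed tolerance, another schedule may arrive first.

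### 4.2. Other networks

The proofs use detailed balance and a single binding conformation to obtain the chain (2). They do not cover aggregation, off-target binding or degradation of the stabilizer. The bound $\nu$ holds for every model of Section 2.1, but we have proved it sharp only for gateway models.

## 5. Conclusion

For nondegenerate detailed-balance folding networks with one binding conformation, a fixed dose has a unique asymptotically fastest schedule, and that schedule is Bang-Bang. Early addition is fastest exactly when it causes no overshoot in the slowest mode. Timing can cancel at most $\nu$ modes. In gateway models this is the number of slow kinetic traps, and suitable stabilizers and targets attain it.

## Appendix A. Kinetics in chain coordinates

### A.1. Positivity and convergence

Solutions of (1) are nonnegative and global, and $B+S=A$. Since $S$ is bounded and the network is connected, $I(t)>0$ for $t>0$. The equation $\dot S=u+k^-A-(k^+I+k^-)S$ gives $S(t)>0$ whenever $A(t)>0$.

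After dosing has ended,

$$
R=k^+S(t)\,(I-I^*)-(k^-+k^+I^*)(B-B^*).
$$

So $(x-x^*,B-B^*)$ solves the forward equation of a Markov chain whose only time-dependent rate, $k^+S(t)$, is bounded. In vivo we append an absorbing state for degraded protein, so that in both settings the entries sum to zero.

From any state, the chain is found one time unit later in $\mathrm I$ (in vitro) or in the absorbing state (in vivo) with probability bounded below. Doeblin's contraction then gives exponential decay. The same argument with $S\equiv S^*$ shows that $L$ is stable.

### A.2. Chain coordinates

Put $z=x-x^*+(B-B^*)e_{\mathrm I}$ and $d=-Qe_{\mathrm I}$. Then $z$ lies in $E=\operatorname{range}Q$, which has dimension $N-1$, and

$$
\dot z=Qz+(B-B^*)\,d .
$$

The matrix $Q$ is self-adjoint for $\langle y,z\rangle=\sum_i y_iz_i/\pi_i$ and negative definite on $E$. It is therefore also self-adjoint for the inner product $(y,z)=\langle y,(-Q|_E)^{-1}z\rangle$ on $E$. Moreover $(z,d)=z_{\mathrm I}/\pi_{\mathrm I}$.

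By (H), the vectors $d,Qd,\dots$ span $E$. Gram–Schmidt turns them into an orthonormal basis $f_2,\dots,f_N$. In this basis $Q|_E$ has a symmetric tridiagonal matrix $J$ with positive off-diagonal entries. Set

$$
\xi_1=B-B^*,\qquad \xi_i=\pi_{\mathrm I}\,(d,d)^{1/2}\,(z,f_i)\quad(i\ge2).
$$

Then $\xi_2=z_{\mathrm I}$ and $\pi_{\mathrm I}(d,d)=a$, which proves (2).

The Jacobian $M(I,S)$ of (2) with respect to $\xi$ is tridiagonal. Its lower block is $J$, and

$$
M_{11}=-k^+(I+S)-k^-,\qquad M_{12}=k^+S,\qquad M_{21}=a .
$$

We have $L=M(I^*,S^*)$, and (3) is strict Cauchy interlacing. Because (2) is quadratic, the difference $\delta=\xi-\tilde\xi$ of two solutions obeys exactly

$$
\dot\delta=M(\bar I,\bar S)\,\delta+k^+\bar I\,(\alpha-\tilde\alpha)\,e_1, \tag{7}
$$

where bars denote the averages of the two solutions.

Let $w_j$ be the left eigenvectors of $L$, with $w_j\cdot v_l=\delta_{jl}$. Their first entries are positive, since $L$ is symmetrized by a positive diagonal matrix.

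### A.3. Classical facts

Let $V^+(y)$ be the largest number of sign changes obtainable by giving signs to the zeros of $y$. The function $V^-$ is lower semicontinuous and $V^+$ is upper semicontinuous. We use the following results.

**(F1)** [16] A tridiagonal matrix with positive off-diagonal entries has real simple eigenvalues. List them in decreasing order. The $j$-th eigenvector has nonzero first entry and $V^-=V^+=j-1$. Every nonzero combination of the first $k$ eigenvectors has $V^+\le k-1$.

**(F2)** [13, 15] Let $y\ne0$ solve $\dot y=M(t)y$, with $M$ tridiagonal, measurable and locally bounded. If the off-diagonal entries are nonnegative, then $V^-(y(t))$ is nonincreasing. If $M$ is continuous and they are positive, then $V^+(y(t))\le V^-(y(s))$ for $s<t$.

**(F3)** [17, Ch. 3, Thm. 8.1] Suppose that $C$ has simple real eigenvalues and $\int^\infty|M(t)-C|\,dt<\infty$. Then $\dot y=M(t)y$ has a basis of solutions $e^{\lambda t}(v+o(1))$, one for each eigenpair $(\lambda,v)$ of $C$.

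We also need a consequence of (F2). Let $q\neq0$ solve the adjoint equation $\dot q=-M(t)^\top q$, where $M$ is continuous with positive off-diagonal entries on $(t_0,T]$. Then

$$
q_1\ \text{has at most }V^+(q(T))\text{ zeros in }(t_0,T]. \tag{8}
$$

Indeed, (F2) in reversed time gives $V^+(q(s))\le V^-(q(t))$ for $s<t$, and at each zero of $q_1$ we have $V^+(q)\ge V^-(q)+1$.

## Appendix B. The speed limit

The velocity $\eta=\dot\xi$ is absolutely continuous and satisfies

$$
\dot\eta=M(I,S)\,\eta+k^+Iu\,e_1,\qquad \eta_1(0)=0. \tag{9}
$$

**Proof of Lemma 1.** Suppose that the steady state is reached at time $T$. Then dosing has ended and $\eta(T)=0$.

The functions $\zeta_i(\tau)=(-1)^i\eta_i(T-\tau)$ start from zero. They solve a linear system with nonnegative off-diagonal entries and forcing $k^+Iu\,e_1$. This forcing is nonnegative and not zero almost everywhere, so $\zeta_1(T)>0$. That contradicts $\eta_1(0)=0$.

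After dosing, $\xi$ is therefore a nonzero solution of the homogeneous equation (7), with the steady state as the second solution. By A.1, the matrix of this equation converges exponentially to $L$. Now (F3) gives (4). ∎

**Proof of Theorem 2.** Prepend the constant coordinate $\eta_0=1$ to (9). The result is a homogeneous tridiagonal system with nonnegative off-diagonal entries, because $u\ge0$. By (F2),

$$
V^-(1,\eta(t))\le\nu\quad\text{for all }t .
$$

For a schedule satisfying (4), we have $\eta=-\lambda_{k+1}e^{-\lambda_{k+1}t}(c\,v_{k+1}+o(1))$. By (F1), for large $t$ the vector $(1,\eta(t))$ has at least $k$ sign changes, and at least $k+1$ if $c>0$. Hence $k\le\nu$, and $k=\nu$ forces $c<0$.

If $I(0)=0$, then $\eta_2(0)=(Qx^0+g)_{\mathrm I}\ge0$. So $\nu\le N-2$, and (3) gives $\lambda_{\nu+1}<\mu_{\nu+1}$.

In a gateway model, define $Q_Dz=Q(z-z_{\mathrm I}e_{\mathrm I})$ on $E$. In chain coordinates, its matrix is $J$ with $a$ added to the first diagonal entry. Dropping the coordinate $\mathrm I$ identifies $Q_D$ with the matrix $Q$ with row and column $\mathrm I$ deleted. Furthermore,

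$$
Q_D(e_{\mathrm I}-e_{\mathrm U})=-r\,(e_{\mathrm I}-e_{\mathrm U}),\qquad Qx^0=Pr\,(e_{\mathrm I}-e_{\mathrm U}). \tag{10}
$$

Thus $Qx^0$ is the $(m+1)$-th eigenvector of $Q_D$, and its first chain coordinate is $Pr>0$. By (F1), $\nu=m$. ∎

## Appendix C. Comparison of two schedules

**Lemma 2.** *Let $u\ne\tilde u$ be schedules. Suppose that $D=A-\tilde A$ has exactly $\ell$ sign changes and that its last nonzero sign is $\sigma$. If both schedules have order at least $\ell$, then*

$$
\sigma\,\bigl(c_\ell(u)-c_\ell(\tilde u)\bigr)>0 .
$$

*Proof.* Let $t_0=\inf\{t:A(t)+\tilde A(t)>0\}$. Then $\delta(t_0)=0$, and $\bar I,\bar S>0$ on $(t_0,\infty)$.

By (F3), the adjoint equation of (7) has solutions $q^{(j)}=e^{\lambda_jt}(w_j+o(1))$. By (F1), any nontrivial combination $q$ of the first $k$ of them has $V^+(q(T))\le k-1$ for large $T$. By (8), its first entry has at most $k-1$ zeros in $(t_0,\infty)$. Consequently,

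$$
\Delta_k(\tau_1,\dots,\tau_k)=\det\bigl(q_1^{(j)}(\tau_i)\bigr)_{i,j\le k}
$$

is nonzero at distinct points of $(t_0,\infty)$, and has one sign on increasing tuples.

Choose $t_0<s_1<\dots<s_\ell$ separating the intervals of constant weak sign of $D$. The function

$$
t\longmapsto \frac{\Delta_{\ell+1}(s_1,\dots,s_\ell,t)}{\Delta_\ell(s_1,\dots,s_\ell)}\qquad(\Delta_0=1)
$$

is the first entry of an adjoint solution $q=e^{\lambda_{\ell+1}t}(w_{\ell+1}+o(1))$. It vanishes only at the $s_i$, changes sign at each of them, and is positive for large $t$. Hence $\sigma q_1D\ge0$, and this product is not identically zero. Equation (7) gives

$$
\sigma\bigl(c_\ell(u)-c_\ell(\tilde u)\bigr)=\sigma\lim_{t\to\infty}q\cdot\delta=\sigma\int_{t_0}^\infty k^+\bar I\,q_1D\,dt>0. \qquad ∎
$$

**Lemma 3.** *Let $u$ be a Bang-Bang schedule with $s$ switches and order at least $s-1$. Every other schedule $\tilde u$ of order at least $s-1$ satisfies $c_{s-1}(\tilde u)<c_{s-1}(u)$. In particular:*

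*(i) If $c_{s-1}(u)\le0$, then $u$ is fastest.*

*(ii) If $u$ has order at least $s$, it is the only schedule of order at least $s$.*

*Proof.* Let $t_1<\dots<t_s$ be the switches. The function $D=A-\tilde A$ is monotone on each arc of $u$. It vanishes at $0$ and for large $t$, and it is nonnegative after $t_s$. Its sign changes are therefore those of the sequence $D(t_1),\dots,D(t_s)$. There are $\ell\le s-1$ of them, and if $\ell=s-1$, the last sign is positive.

If $\ell<s-1$, then $c_\ell(u)=c_\ell(\tilde u)=0$, contrary to Lemma 2. So $\ell=s-1$, and Lemma 2 gives the inequality.

If $c_{s-1}(u)\le0$, it follows that $\tilde u$ has order exactly $s-1$ and $|c_{s-1}(\tilde u)|>|c_{s-1}(u)|$. This proves (i) and (ii). ∎

## Appendix D. Existence and form of the fastest schedule

Fix $k\in\{0,\dots,N-1\}$ and $\gamma\in(\lambda_k,\lambda_{k+1})$, with $\lambda_0=0$. Let $C_\gamma$ be the space of continuous functions on $[0,\infty)$ with finite norm $\|f\|=\sup_t e^{\gamma t}|f(t)|$.

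In this appendix, an *input* is defined like a schedule, except that its support may be unbounded. It is *$\gamma$-fast* if $\alpha,\xi\in C_\gamma$. A schedule is $\gamma$-fast exactly when its order is at least $k$.

### D.1. Local equations for fast decay

Write (2) as

$$
\dot\xi=L\xi+h\,e_1,\qquad h=k^+I^*\alpha+k^+(\xi_2-\xi_1)(\alpha-\xi_1).
$$

Let $\Pi_-$ be the spectral projection onto $v_1,\dots,v_k$, and let $\Pi_+=1-\Pi_-$. Consider the Lyapunov–Perron equation

$$
\xi(t)=e^{Lt}\Pi_+\xi^0+\int_0^te^{L(t-s)}\Pi_+e_1\,h\,ds-\int_t^\infty e^{L(t-s)}\Pi_-e_1\,h\,ds. \tag{11}
$$

Both integral operators are bounded on $C_\gamma$. For small $(\xi^0,\alpha)\in\mathbb R^N\times C_\gamma$, the implicit function theorem gives a unique small solution $\Xi(\xi^0,\alpha)\in C_\gamma$, which is smooth in its arguments. Define $G=(G_1,\dots,G_k)$ by

$$
G_j(\xi^0,\alpha)=w_j\cdot\bigl(\xi^0-\Xi(\xi^0,\alpha)(0)\bigr).
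$$

For $k=0$ there are no such functions. The map $G$ has three properties.

**(G1)** The rows of $\partial_{\xi^0}G(0,0)$ are $w_1,\dots,w_k$.

**(G2)** If $G(\xi^0,\alpha)=0$, the solution of (2) from $\xi^0$ is $\Xi(\xi^0,\alpha)$. It therefore lies in $C_\gamma$ and depends continuously on $(\xi^0,\alpha)$ in that norm.

**(G3)** If $\alpha$ and the solution from $\xi^0$ are small in $C_\gamma$, then $G(\xi^0,\alpha)=0$. When $\alpha=0$, it suffices that the solution belongs to $C_\gamma$ and $\xi^0$ is small.

The first two follow directly from (11). For (G3), note that every solution in $C_\gamma$ satisfies (11). When $\alpha=0$, stability gives $\sup|\xi|\le C|\xi^0|$. Then (11) gives $\|\xi\|\le C'|\xi^0|(1+\|\xi\|)$, so $\|\xi\|$ is small.

### D.2. Switching functions and corrections

Let $u$ be $\gamma$-fast, and let $t_0=\inf\{t:A(t)>0\}$. For large $T$, the shifted functions $\xi(T+\cdot)$ and $\alpha_T=\alpha(T+\cdot)$ are small in $C_\gamma$. Hence $G(\xi(T),\alpha_T)=0$.

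For $(p,\omega)\in\mathbb R\times\mathbb R^k$, vary $u$ on $[0,T]$ while keeping the second argument $\alpha_T$ fixed. The first variation of $p\,\alpha(T)+\omega\cdot G(\xi(T),\alpha_T)$ is $\int_0^T\varphi\,\delta u\,dt$, where

$$
\varphi(t)=p+\int_t^Tk^+Iq_1\,ds,\qquad \dot q=-M(I,S)^\top q,\qquad q(T)=\omega\cdot\partial_{\xi^0}G. \tag{12}
$$

**Lemma 4.** *For large $T$ and all $(p,\omega)\ne0$, the function $\varphi$ has at most $k$ zeros in $[t_0,T]$.*

*Proof.* If $\omega=0$, then $\varphi$ is a nonzero constant. Otherwise, by (G1), the direction of $q(T)$ approaches $\operatorname{span}(w_1,\dots,w_k)$ as $T\to\infty$, uniformly in $\omega$. By (F1) and semicontinuity, $V^+(q(T))\le k-1$ for large $T$. Now apply (8) and Rolle's theorem. ∎

**Lemma 5.** *Let $u$ be $\gamma$-fast. Suppose that either*

*(a) $u$ is a Bang-Bang schedule with exactly $k+1$ switches, or*

*(b) $u$ stays away from $0$ and $u_{\max}$ on some interval.*

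*Fix a large $T$. Let $\hat\alpha\in C_\gamma$ be a Lipschitz function close to $\alpha_T$, with slopes in $[0,u_{\max}]$. Then $u$ can be modified on $[0,T]$ so that, continued by the tail $\hat\alpha$, it is a $\gamma$-fast input. The resulting $(\alpha,\xi)$ depends continuously on $\hat\alpha$ in $C_\gamma$, and is unchanged when $\hat\alpha=\alpha_T$. In case (b), the new input is not Bang-Bang.*

*Proof.* We construct admissible modifications $u_\theta$ with $\theta\in\mathbb R^{k+1}$ small. In case (a), move the $k+1$ switches. In case (b), choose $k+1$ points in the given interval, and add multiples of the indicators of short intervals around them.

By Lemma 4, no nontrivial $\varphi$ vanishes at all $k+1$ points. So the $C^1$ map

$$
(\theta,\hat\alpha)\longmapsto\bigl(\alpha_\theta(T)-\hat\alpha(0),\ G(\xi_\theta(T),\hat\alpha)\bigr)
$$

has an invertible $\theta$-derivative at its zero $(0,\alpha_T)$. In case (b), this holds once the intervals are short enough. The implicit function theorem and (G2) finish the proof. ∎

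### D.3. The schedule that finishes first

**Lemma 6.** *If some schedule has order at least $k$, then some Bang-Bang schedule with at most $k+1$ switches has order at least $k$.*

*Proof.* Among schedules of order at least $k$, let $T_e$ be the infimum of the times at which dosing ends. A minimizing sequence $u^{(i)}$ has a weak-$*$ convergent subsequence. Its limit $u$ is a schedule supported in $[0,T_e]$, and the trajectories converge locally uniformly.

Take $T>T_e$ so large that $\xi(T)$ is small. By (G3), $G(\xi^{(i)}(T),0)=0$ for large $i$. Passing to the limit and using (G2), we see that $u$ has order at least $k$.

Enlarge $T$ if necessary so that Lemma 4 applies. Let $\Psi$ be the flow of (2) with $\alpha=0$ over the time $T-T_e$. Near $(0,\xi(T_e))$, the set

$$
\{(\alpha,\xi):\ \alpha=0,\ G(\Psi(\xi),0)=0\}
$$

is a smooth manifold. Any control that reaches it, continued by zero, is a schedule of order at least $k$. So $u$ reaches this manifold in minimal time.

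Pontryagin's maximum principle [18] gives a nonzero adjoint state that is normal to the manifold at $T_e$. Its $\alpha$-component is a function $\varphi$ of the form (12), with $(p,\omega)\ne0$. Almost everywhere on $[0,T_e]$, we have $u=u_{\max}$ where $\varphi>0$ and $u=0$ where $\varphi<0$.

We know that $u=0$ before $t_0$, and that $\varphi(t_0)=0$ if $t_0>0$. By Lemma 4, $u$ is Bang-Bang with at most $k$ switches before the final one at $T_e$. ∎

### D.4. An overshoot can be cancelled

**Lemma 7.** *Suppose that a Bang-Bang schedule $u$ has exactly $k+1$ switches, order $k$ and $c_k(u)>0$. Then some schedule has order greater than $k$.*

*Proof.* The idea is to postpone a tiny part of the dose to a very late time. Write $\lambda=\lambda_{k+1}$ and $w=w_{k+1}$, and choose $\gamma>\lambda/2$. For any schedule of order at least $k$,

$$
c_k=w\cdot\xi(0)+(w\cdot e_1)\int_0^\infty e^{\lambda t}h\,dt. \tag{13}
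$$

Since $2\gamma>\lambda$, the quadratic part of $h$ contributes a continuous functional of $(\alpha,\xi)\in C_\gamma$.

Fix $T$ as in Lemma 5(a), beyond the end of dosing. For $\beta\in[0,\beta_0]$ and large $\tau$, put $\varepsilon=\beta e^{-\lambda\tau}$. Let $\hat\alpha$ equal $-\varepsilon$ on $[0,\tau]$, then rise to zero with slope $u_{\max}$, and then stay at zero. As $\tau\to\infty$,

$$
\|\hat\alpha\|=O\bigl(e^{-(\lambda-\gamma)\tau}\bigr)\to0
$$

uniformly in $\beta$. Lemma 5 gives schedules $u^\beta$ of order at least $k$, whose $(\alpha,\xi)$ converge in $C_\gamma$ to those of $u$.

In (13), the quadratic contribution and the integral over $[0,T]$ converge to their values for $u$. The remaining linear term can be integrated explicitly. Uniformly in $\beta$,

$$
c_k(u^\beta)\longrightarrow c_k(u)-C\beta,\qquad C=(w\cdot e_1)\,k^+I^*e^{\lambda T}/\lambda>0 .
$$

Take $\beta_0>c_k(u)/C$ and fix a large $\tau$. Then $c_k(u^\beta)$ is continuous in $\beta$ and changes sign on $[0,\beta_0]$. At a zero, the order exceeds $k$. ∎

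**Proof of Theorem 1.** Let $k^*$ be the largest order of any schedule. Lemma 6 gives a Bang-Bang schedule $u$ of order $k^*$ with $s\le k^*+1$ switches.

If $s\le k^*$, then $c_{s-1}(u)=0$. If $s=k^*+1$, then $c_{s-1}(u)<0$, by Lemma 7 and the maximality of $k^*$. In both cases, Lemma 3(i) shows that $u$ is fastest. Two schedules cannot beat each other, so $u$ is the only fastest schedule. This proves (a) and the necessity in (b). Sufficiency is Lemma 3(i).

Existence in (c) is Lemma 6. For uniqueness, suppose there are two such schedules. If one has at most $k$ switches, Lemma 3(ii) is contradicted. If both have $k+1$ switches, Lemma 3 says that each has a smaller $c_k$ than the other, which is impossible. ∎

## Appendix E. Attainment of the speed limit

We first design the protein trajectory, then recover a dosing rate that produces it, and finally truncate that rate.

### E.1. Holding paths

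A *holding path* for $I^*$ is a solution of

$$
\dot x=Qx-\dot B\,e_{\mathrm I},\qquad x(0)=Pe_{\mathrm U},
$$

with $B\in C^2$, for which there are $0<t_1<t_2$ and $C,C_0>0$ such that:

**(P1)** $B=0$ on $[0,t_1]$, $\dot B>0$ on $(t_1,\infty)$, and $I>0$ on $(0,\infty)$.

**(P2)** $B\le C\dot B$ and $\ddot B\ge-C\dot B$ on $[t_1,t_2]$.

**(P3)** $x=x^*+C_0e^{-rt}e_{\mathrm U}$ for $t\ge t_2$.

The definition does not involve $k^\pm$ or $u_{\max}$.

**Lemma 8.** *A gateway model has a holding path for every sufficiently small $I^*>0$.*

*Proof.* Put $f=Pre^{-rt}$. For a function $\sigma$ to be chosen, set

$$
x=Pe^{-rt}e_{\mathrm U}+y,\qquad \dot y=Qy+\sigma e_{\mathrm I},\qquad y(0)=0,\qquad \dot B=f-\sigma .
$$

This solves the required equation, and

$$
I(t)=\int_0^t\bigl(e^{Q(t-s)}\bigr)_{\mathrm{II}}\,\sigma(s)\,ds .
$$

By detailed balance, the kernel takes values in $[\pi_{\mathrm I},1]$.

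Choose a smooth nonincreasing $\chi$ that equals 1 exactly on $[0,1/2]$ and vanishes on $[1,\infty)$. For $\varepsilon<1$, let $\sigma_0(t)=f(t)\chi(t/\varepsilon)$ and $p_\varepsilon=\int\sigma_0$. With $\sigma=\sigma_0$, at any time $T\ge1$,

$$
|y(T)-p_\varepsilon\pi|\le C_1p_\varepsilon e^{-\mu_1T}.
$$

Condition (H) is Kalman's controllability condition for $(Q,e_{\mathrm I})$. So there is a smooth correction $\sigma_1$, supported in $(T,T+1)$, such that $\sigma=\sigma_0+\sigma_1$ gives

$$
y(T+1)=p_\varepsilon\pi,\qquad \sup|\sigma_1|\le C_2p_\varepsilon e^{-\mu_1T}.
$$

The constants do not depend on $\varepsilon$ or $T$. Fix $T$ so that $\sup|\sigma_1|\le\pi_{\mathrm I}p_\varepsilon/2$. Then $I>0$ for all $t>0$. For small $\varepsilon$ we also have $|\sigma_1|\le f/2$.

Take $t_1=\varepsilon/2$ and $t_2=T+1$. Properties (P1) and (P3) hold with $I^*=\pi_{\mathrm I}p_\varepsilon$, and this takes all sufficiently small positive values. On $[t_1,T]$, $\dot B$ is $f$ times a nondecreasing factor, which gives (P2) there. On $[T,t_2]$, $\dot B$ is bounded away from zero. ∎

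**Lemma 9.** *The in-vitro three-state model has a holding path for every $I^*\in(0,\pi_{\mathrm I}P)$.*

*Proof.* Let $(U_0,I_0,F_0)$ be the stabilizer-free solution. Detailed balance gives $U_0\ge\pi_{\mathrm U}P>U^*$. Also $\dot F_0$ is a positive multiple of $e^{-\mu_1t}-e^{-\mu_2t}$, so $F_0$ increases from $0$ to $\pi_{\mathrm F}P>F^*$. Let $t_F$ be the time at which $F_0=F^*$. Since $\dot F_0(t_F)>0$, we have $I_0(t_F)>I^*$.

Take a nondecreasing $C^2$ function $\psi$ that is $0$ for $\tau\le0$, equals $\tau^3$ for small $\tau>0$, and is $1$ for $\tau\ge1$. Prescribe

$$
I=I_0-\Delta,\qquad \Delta=(I_0-I^*)\,\psi\bigl((t-t_1)/\varepsilon\bigr),\qquad t_2=t_1+\varepsilon .
$$

Solve the linear equations for $U$ and $F$ with this $I$, and put $B=P-U-I-F$.

At $t_2$, both $U-U_0$ and $F-F_0$ are $O(\varepsilon)$. For small $\varepsilon$, the intermediate value theorem therefore gives a $t_1$ within $\sqrt\varepsilon$ of $t_F$ such that $F(t_2)=F^*$. We also have $U(t_2)>U^*$. This proves (P3), and $\dot B>0$ for $t\ge t_2$.

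On $[t_1,t_2]$, the monotonicity of $\psi$ gives $\dot B=\dot\Delta+a\Delta+O(\varepsilon\psi)$. Substituting the equation for $I_0$, we obtain

$$
\dot B=\frac{(I_0-I^*)\,\psi'}{\varepsilon}+\psi\,\bigl[k_{ui}^+(U_0-U^*)+k_{if}^-(F_0-F^*)+O(\varepsilon)\bigr].
$$

For small $\varepsilon$, the bracket and $I_0-I^*$ are both positive. This proves (P1).

Just after $t_1$, the function $B$ is smooth with a positive leading term of order $(t-t_1)^3$. On the rest of $[t_1,t_2]$, $\dot B$ is bounded away from zero. This proves (P2). ∎

### E.2. Proof of Theorem 3

Fix a holding path. Put $S=(\dot B+k^-B)/(k^+I)$ for $t>t_1$, and $S=0$ before. Then $(x,B,S)$ solves (1) with

$$
u=\dot B+\kappa\,\frac{d}{dt}\frac BI+\frac1{k^+}\,\frac{d}{dt}\frac{\dot B}{I}.
$$

On $[t_1,t_2]$, the function $I$ is bounded below and $\dot I$ is bounded. By (P2),

$$
u\ge\dot B\,(1-C'\kappa-C'/k^+),
$$

with $C'$ depending only on the path. For $t\ge t_2$, (P3) gives

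$$
u=\dot B\,\frac{r_B-r}{k^+I^*},\qquad r_B=k^-+k^+I^* .
$$

Moreover, $u$ is bounded uniformly for $k^+\ge1$ and $\kappa\le1$. For large $\Lambda$ we therefore have $r_B>r$ and $0<u<u_{\max}$ on $(t_1,\infty)$. The total dose is $A^*$, and both $\alpha$ and $\xi$ are $O(e^{-rt})$.

Next we locate $r$ in the spectrum. Let $b$ be the vector of chain coordinates of $e_{\mathrm I}-e_{\mathrm U}$. Its first entry is 1, and it has $m$ sign changes by Appendix B. By (10), the vector $(1,b)$ is an eigenvector of

$$
L+(r_B-r)\,e_1e_1^\top
$$

with eigenvalue $-r$. By (F1), it is the $(m+1)$-th eigenvector. Strict interlacing under this rank-one perturbation gives

$$
\lambda_m<r<\lambda_{m+1}.
$$

Choose $k=m$ and $\gamma\in(\lambda_m,r)$. The input $u$ is $\gamma$-fast and satisfies hypothesis (b) of Lemma 5. Let $\hat\alpha$ follow $\alpha_T$ until time $\tau$, then rise to zero with slope $u_{\max}$, and then stay at zero. Since $\alpha_T\le\hat\alpha\le0$ and $\gamma<r$, we have $\|\hat\alpha-\alpha_T\|\to0$ as $\tau\to\infty$. For large $\tau$, Lemma 5 thus produces a schedule of order at least $m$ that is not Bang-Bang.

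By Theorem 2, the largest order is exactly $m$. By Lemma 3(ii), no Bang-Bang schedule with $s\le m$ switches can have order at least $s$, because the schedule just constructed would be a second one. This proves (b). By Theorem 1, the fastest schedule has order $m$ and at most $m+1$ switches. By (b), it has exactly $m+1$, which proves (a). Lemmas 8 and 9 supply the two stated ranges of $I^*$. ∎

## References

1. M. Wang, L. Peng, B. Jia, L. Hong, Optimal strategy for stabilizing protein folding intermediates, arXiv:2408.05224 (2024).
2. T. C. T. Michaels, C. A. Weber, L. Mahadevan, Optimal control strategies for inhibition of protein aggregation, Proc. Natl. Acad. Sci. USA 116 (2019) 14593.
3. I. Klich, O. Raz, O. Hirschberg, M. Vucelja, Mpemba index and anomalous relaxation, Phys. Rev. X 9 (2019) 021060.
4. A. Gal, O. Raz, Precooling strategy allows exponentially faster heating, Phys. Rev. Lett. 124 (2020) 060602.
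5. G. Teza, J. Bechhoefer, A. Lasanta, O. Raz, M. Vucelja, Speedups in nonequilibrium thermal relaxation: Mpemba and related effects, arXiv:2502.01758 (2025).
6. M. Peluso, R. Egger, A. Nava, Optimal speed-up of multi-step Pontus-Mpemba protocols, arXiv:2602.17296 (2026).
7. Y. Wang, Z. Lu, Slow is fast: raising barriers to accelerate thermal relaxation, arXiv:2607.11877 (2026).
8. C. Ríos-Monje, A. Patrón-Castro, C. A. Plata, B. Sánchez-Rey, A. Prados, Optimal preparation and reachable-state constraints in the Mpemba effect, arXiv:2607.12955 (2026).
9. Y. Shi, X. Liu, L. Li, C. Ding, Y. Zhou, C. Liu, S. Long, Boundary preparation of strong Mpemba states in holography, arXiv:2610.26218 (2026).
10. E. Ilker et al., Shortcuts in stochastic systems and control of biophysical processes, Phys. Rev. X 12 (2022) 021048.
11. A. Sootla, A. Mauroy, J. Gonçalves, Shaping pulses to control bistable monotone systems using Koopman operator, arXiv:1605.06252 (2016).
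12. S. Karlin, W. J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, 1966.
13. B. Schwarz, Totally positive differential systems, Pacific J. Math. 32 (1970) 203–229.
14. J. Smillie, Competitive and cooperative tridiagonal systems of differential equations, SIAM J. Math. Anal. 15 (1984) 530–534.
15. M. Margaliot, E. D. Sontag, Revisiting totally positive differential systems: a tutorial and new results, Automatica 101 (2019) 1–14.
16. F. R. Gantmacher, M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, revised ed., AMS Chelsea, 2002.
17. E. A. Coddington, N. Levinson, Theory of Ordinary Differential Equations, McGraw-Hill, 1955.
18. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, The Mathematical Theory of Optimal Processes, Interscience, 1962.
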